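# Optimal Decoding from Gaussian Training Priors, and a Sharp Limit on Compressing Local SGD in Wide Many-Class ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Synthetic-feature compression in federated learning uses the shared model as the decompressor. We ask how accurately any such decoder can rebuild a multi-step local update. The decoder may compute without limit, but reaches the hidden weight matrices only through matrix–vector products. First, for every bounded Lipschitz computation of fixed length with a Gaussian matrix, we prove that querying posterior means is optimal among decoders with the same number of rounds. Batches and messages of sublinear size give a vanishing advantage. Second, we determine the optimal error for $K$ steps of minibatch SGD on a deep ReLU network, started from Gaussian weights in the maximal-update scaling, as the width tends to infinity. We assume linearly independent unit inputs, distinct labels among sufficiently many classes, and an update size $\nu$ below a constant. With $k\le K/2$ sequential passes, and with message and batch sizes at most a small multiple of the width, the best cosine similarity $\mathcal E$ satisfies $1-\mathcal E^2=\Theta(\nu^{2-2^{1-k}})$. The constants depend only on the depth and the conditioning of the inputs. In this setting single-step synthetic features are order-optimal among one-pass decoders, and even $K/2$ passes lose a fixed fraction of the update.

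**Index Terms**—Federated Learning, Gradient Compression, Synthetic Features, Lower Bounds.

## I. Introduction

In federated learning (FL) [1], a client takes several local steps and uploads the resulting change of weights. This upload grows with the model, which motivates compression.

Zhou *et al.* [2] exploit the fact that both parties already hold the weights and the objective, which they call *training priors*. Their compressor 3SFC sends a few synthetic samples, and the receiver expands them with one backward pass. Their system E-3SFC combines this with error feedback, downlink compression and a budget scheduler. They argue that one simulated step is preferable to the many steps used in [3], [4]. They also suggest that more encoder computation lowers the error at a fixed budget.

The analysis in [2] assumes a bound on the compression error, so it leaves the basic question open. *How small can that error be, and how much is lost by decoding in fewer steps than the client used?* A width-independent message can be lossless, since the receiver could replay the client's data step by step. The issue is whether carefully chosen synthetic data can shorten that replay.

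A lower bound must handle data chosen with full knowledge of the weights, together with arbitrary labels, scales and decoding rules. We therefore optimize over all decoders that use the hidden weights through matrix–vector products. Our contributions are as follows.

1. **An optimal decoder.** For any bounded Lipschitz computation of fixed length with an $N\times N$ Gaussian matrix, we give a decoder that needs no message. A competitor with equally many rounds, $q$ products per round and $B$ bits improves its squared error by only $O((B+q)/N)$.
2. **A sharp compression law.** For wide ReLU networks with at least two hidden layers, started from Gaussian weights and satisfying Assumptions V.1–V.3, the optimal relative squared error with $k\le K/2$ passes is $\Theta(\nu^{2-2^{1-k}})$. This holds until the message or batch size becomes proportional to the width. Error feedback and budget scheduling cannot avoid it.
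3. **The role of the activation.** Under the same assumptions with a smooth activation, the error decays factorially in $k$, uniformly in $K$.

Section II reviews earlier work and Section III states the problem. Section IV presents two decoders, Section V gives the results, and Section VI concludes. All proofs are in the Appendix.

## II. Related Work

**Synthetic data:** The methods of [2]–[4] build on dataset distillation [6], which includes a size bound for linear regression. Kinoshita *et al.* [7] prove positive results for two-layer networks. Nganjimi *et al.* [8] bound the error of trajectory matching by the part of the target outside the span of the gradients reachable from the synthetic set. We evaluate the error of the best synthetic set.

**Matrix–vector queries:** Adaptive lower bounds are known for linear-algebraic tasks [9]–[11]. Closest to our first theorem is the optimality of Bayes approximate message passing among first-order methods [12], [13], which also iterates posterior means. Those asymptotic results concern the estimation of a planted signal by regular iterations with a bounded number of products. Our target is a nonlinear function of the matrix. Our competitors are arbitrary, and may use linearly many products and bits.

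**Sensitivity of training:** Small perturbations are observed to change trained networks substantially [14], [15], and [16] analyzes the sensitivity caused by ReLU crossings. Counting flipped ReLU gates is a standard source of upper bounds [17]. Sensitivity alone does not bound a decoder that has exact access to the weights.

**Tools:** We borrow Gaussian conditioning [18], [19], Pisier's inequality [20], and the leave-one-out idea of the cavity method. Our second decoder is Picard iteration, which [21] uses to parallelize diffusion sampling.

To our knowledge, earlier work gives neither a decoder that is optimal in this generality nor matching bounds for compressing multi-step updates of deep networks.

## III. Problem Formulation

Consider a network with $L\ge2$ hidden layers of width $n$ and with $m$ classes:
$$z^1=Ux+\beta^1,\quad z^\ell=W^\ell h^{\ell-1}+\beta^\ell,\quad h^\ell=\sigma(z^\ell),\quad f=\tfrac1nAh^L .$$
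In the shared initial weights $w_0$, the entries of $U,A$ are $\mathcal N(0,1)$ and those of $W^2,\dots,W^L$ are $\mathcal N(0,1/n)$, all independent. The biases start at zero.

We write $|\cdot|$ for the Euclidean or Frobenius norm. On $\mathbb R^n$ we use $\langle u,v\rangle=u^\top v/n$ and its norm $\|\cdot\|$. On parameters we use
$$\|w\|^2=\tfrac1n\Big(|U|^2+|A|^2+\sum_\ell|\beta^\ell|^2\Big)+\sum_\ell|W^\ell|^2 .$$
Gradient descent in this metric is the maximal-update scaling of [5].

For a residual $\mathbf r\in\mathbb R^m$, backpropagation computes
$$p^L=A^\top\mathbf r,\qquad g^\ell=\sigma'(z^\ell)\odot p^\ell,\qquad p^{\ell-1}=(W^\ell)^\top g^\ell .$$
The descent direction $\Gamma(w;x,\mathbf r)$ has blocks $g^1x^\top$, $\frac1ng^\ell(h^{\ell-1})^\top$, $\mathbf r(h^L)^\top$ and $g^\ell$ for $U$, $W^\ell$, $A$ and $\beta^\ell$.

The client runs $K$ steps on consecutive minibatches of $b$ samples $(x_t,y_t)$, $t\le Kb$. Write $s\prec t$ if $s$ lies in an earlier minibatch than $t$. With the cross-entropy residuals $\mathbf r_t=\mathbf e_{y_t}-\operatorname{softmax}f(x_t;w_t)$, the iterates and the update are
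$$w_t=w_0+\eta\sum_{s\prec t}\Gamma(w_s;x_s,\mathbf r_s),\qquad \Delta=\eta\sum_t\Gamma(w_t;x_t,\mathbf r_t).$$

A **$(k,q,B)$-codec** has two parts.

- The encoder sees everything and sends $B$ bits.
- The decoder sees the message and the *public* information: the data, $U_0$, $A_0$ and any independent randomness. It runs $k\bar r$ adaptive rounds, where $\bar r=2(L-1)$. In each round it requests up to $q$ products of the matrices $W_0^\ell$ or their transposes with vectors of its choice. It then outputs $\hat\Delta$.

All other computation is free. We call $\bar r$ rounds a *pass*. One pass evaluates $q$ per-sample gradients, for any loss, at $w_0$ plus known displacements. Hence 3SFC is a codec with $k=1$, and $k$ steps of simulated SGD on synthetic data form a codec with $k$ passes.

Following [2], the *compression efficiency* is $\mathcal E=|\cos(\Delta,\hat\Delta)|$, so
$$1-\mathcal E^2=\operatorname{dist}(\Delta,\operatorname{span}\hat\Delta)^2/\|\Delta\|^2 .$$

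## IV. Methodology

### A. Posterior-Mean Decoding

Let $G=(Z+Z^\top)/\sqrt{2N}$, where $Z$ is $N\times N$ with independent standard Gaussian entries. A *$(T,\Lambda)$-program* computes
$$v_t=\phi_t(Gv_1,\dots,Gv_{t-1})\quad(t\le T),\qquad Y=\phi_{T+1}(Gv_1,\dots,Gv_T).$$
Each map $\phi_t$ is public, $\Lambda$-Lipschitz and bounded by $\Lambda$ in Euclidean norm. The maps need not act coordinatewise, and $Y$ may have any dimension. Put $V=(v_1,\dots,v_T)$.

*Posterior-mean decoding* (PMD) proceeds as follows, where $\mathcal G_j$ is its transcript after $j$ rounds.

1. In round $j=1,\dots,r$, multiply $G$ by the $T$ columns of $\bar V_{j-1}=\mathbb E[V\mid\mathcal G_{j-1}]$.
2. Output $\bar Y_r=\mathbb E[Y\mid\mathcal G_r]$.

For networks, take $N=Ln$ and let $W_0^\ell$ be $\sqrt L$ times block $(\ell,\ell-1)$ of $G$. A product with $W_0^\ell$ or its transpose is then read from one product with $G$.

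### B. Parallel Replay

Let $\Gamma_t(w)=\Gamma(w;x_t,\mathbf e_{y_t})$, which omits the softmax term. Starting from $w_t^0=w_0$ and $\Delta^0=0$, define
$$w_t^{j+1}=w_0+\eta\sum_{s\prec t}\Gamma_s(w_s^j),\qquad \Delta^{j+1}=\eta\sum_t\Gamma_t(w_t^j).$$
*Parallel replay* outputs $\Delta^k$. Each iteration fixes one more minibatch, so $j=K$ is a fixed point. This fixed point is SGD without the softmax term, which we call the *reduced run*.

### C. Complexity Analysis

PMD uses $T$ products per round. It serves as a benchmark, and we do not claim that its conditional expectations are cheap. Parallel replay uses $k$ passes with $q=Kb$. Neither needs a message. If the data are not public, sending them takes a number of reals independent of $n$.

## V. Theoretical Analysis

The first two results hold for every program and every $N$. In both, $q\ge1$ and $C$ depends only on $T,\Lambda,r$.

**Lemma V.1 (Uninformative Products).** *Run PMD alongside any decoder that has no message and makes $r$ rounds of $q$ products with $G$. Let $\Pi$ be an orthogonal projector of rank at most $q+1$, determined by the joint transcript. Then for $2\le p\le N$,*
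$$\big(\mathbb E|\Pi(Y-\bar Y_r)|^p\big)^{1/p}\le C\sqrt{(q+p)/N}.$$

**Theorem V.2 (Optimal Decoding).** *Suppose a decoder receives $B$ bits that depend arbitrarily on $G$, makes $r$ rounds of $q$ products, and outputs a subspace $S$ of dimension at most $q$. With probability at least $1-e^{-q}$,*
$$|\Pi_S(Y-\bar Y_r)|^2\le C\,\frac{B+q}N,\qquad \operatorname{dist}(Y,S)^2\ge|Y-\bar Y_r|^2-C\,\frac{B+q}N .$$

For networks we make three assumptions.

**Assumption V.1 (Independent Inputs).** Each $x_t$ is a unit vector at distance at least $\lambda>0$ from the span of the earlier inputs.

**Assumption V.2 (Many Classes).** The labels are distinct, and $m\ge m_0$ for a sufficiently large $m_0=m_0(L,\lambda,\sigma,K,b,\eta)$.

**Assumption V.3 (Bounded Update).** The quantity $\nu=\eta\sqrt{Kb}$ satisfies $0<\nu\le\nu_0$ for a sufficiently small $\nu_0=\nu_0(L,\lambda,\sigma)$.

From now on $n\to\infty$ with everything else fixed. "Whp" means with probability tending to one, and $o(1)$ denotes convergence to zero in probability. The positive constants $c,C$ depend only on $L,\lambda,\sigma$. The vectors $z_t^\ell,h_t^\ell,p_t^\ell,g_t^\ell$ belong to sample $t$ of the reduced run.

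Gram–Schmidt on the inputs gives $U_0x_t=\lambda_t\xi_t+\chi_t$ with $\lambda_t\in[\lambda,1]$. Here $\chi_t$ depends only on $\xi_1,\dots,\xi_{t-1}$ and has independent $\mathcal N(0,1-\lambda_t^2)$ entries. Put $a_t=A_0^\top\mathbf e_{y_t}$. All the $\xi_t$ and $a_t$ are independent standard Gaussian vectors.

**Lemma V.3 (Regularity).** *Let Assumptions V.1–V.3 hold. Let $\sigma$ be ReLU, or have bounded first and second derivatives.*

*(a) Whp $\|w_t^j-w_0\|\le1$ and $\|\Gamma_t(w_t^j)\|\le C$. For $s\ne t$, $\langle\Gamma_s(w_s^i),\Gamma_t(w_t^j)\rangle=o(1)$.*

*(b) For ReLU, whp at least $c_1n$ coordinates of $z_t^\ell$ are positive, where $c_1=c_1(L,\lambda)>0$. For fixed $0<u\le u_0$, the fraction of coordinates in $[-u,u]$ lies between $c(u_0)u$ and $Cu$ whp.*

*(c) Fix $\varepsilon>0$. If $m$ is large enough, then $\|\Delta-\Delta^K\|\le\varepsilon$ whp. For ReLU, $g_t^1/\sqrt n$ is whp within $\varepsilon$ of the output of a program. That program depends only on $(\xi_s,a_s)_{s\le t}$, has $T,\Lambda$ independent of $n$, and has output norm at most $C$. The same holds, with $t=Kb$, for the $U$-block of $\Delta^K/\sqrt n$.*

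The next three lemmas concern ReLU under the same assumptions. A decoder is *plain* if it has no message and makes $O(1)$ products with $G$. A vector, or a subspace of bounded dimension, is *$k$-visible* if a plain decoder outputs it in $k$ passes. A vector $X$ is *$k$-hidden* if $\|X\|$ is bounded whp, $\max_i|X_i|=o(\sqrt n)$, and $\|\Pi_SX\|=o(1)$ for every $k$-visible $S$. Hidden vectors are closed under fixed linear combinations and under coordinatewise multiplication by public vectors with bounded entries.

A set $I$ of coordinates is *large* if it is determined by the $\xi_t$ and whp omits at most $c_1n/2$ coordinates. We write $X_I$ for $X$ with the other coordinates set to zero. Fix a constant $R_0$ such that every $I_t=\{i:|\chi_{t,i}|\le R_0\}$ is large.

**Lemma V.4 (Decomposition).** *For each $k$, $g_t^1=\bar g_t+\tilde g_t$, where $\bar g_t$ is $k$-visible and $\tilde g_t$ is $k$-hidden. Both are functions of $G$ and $(\xi_s,a_s)_{s\le t}$. For $s\ne t$ and large $I$, $\langle(\tilde g_s)_I,(\tilde g_t)_I\rangle=o(1)$.*

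Earlier gradients enter the first layer through
$$z_t^1=\lambda_t\xi_t+\chi_t+u_t,\qquad u_t=\eta\sum_{s\prec t}(1+x_s^\top x_t)\,g_s^1 .$$
Split $u_t=\bar u_t+\tilde u_t$ by Lemma V.4, and let $P_t=\operatorname{span}\{h_s^1:s<t\}$.

**Lemma V.5 (Transfer).** *There is $\kappa=C\nu^2$ with the following property. Suppose $\|(\tilde u_t)_{I_t}\|\ge\varepsilon$ whp, where $0<\varepsilon\le1$. Then for every $k$-visible $S$, whp*
$$\operatorname{dist}(h_t^1,S+P_t)\ge c\,\varepsilon^{1+\kappa}.$$

**Lemma V.6 (Amplification).** *Suppose $\operatorname{dist}(h_t^1,S+P_t)\ge\delta>0$ whp for every $k$-visible $S$. Then for every $(k+1)$-visible $\hat g$ and every large $I$, whp*
$$\|(g_t^1-\hat g)_I\|^2\ge c\,\delta .$$
*For $0$-visible $\hat g$, the left side is at least $c$ whp without any hypothesis.*

**Theorem V.7 (Compression Law).** *Let $\sigma$ be ReLU and let Assumptions V.1–V.3 hold. Let $1\le k<K$ and $\nu_k=\eta\sqrt{(K-k)b}$. Then $c\nu\le\|\Delta\|\le C\nu$ whp, and the following hold.*

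*(a) There is $\rho>0$, depending on the fixed parameters but not on $n$, such that every $(k,q,B)$-codec with $q,B\le\rho n$ satisfies whp*
$$1-\mathcal E^2\ge c\,\nu^{-2}\,\nu_k^{\,4-2^{1-k}+C\nu^2}.$$

*(b) Parallel replay with $k$ passes satisfies whp*
$$1-\mathcal E^2\le C\,\nu^{-2}\,\nu_k^{\,4-2^{1-k}}.$$
*For $k=1$, so does the 3SFC decoder applied to the local samples.*

*For $k\le K/2$, both bounds are $\Theta(\nu^{2-2^{1-k}})$, with constants independent of $K,b,k$.*

**Corollary V.7.1.** *In the setting of Theorem V.7, let a model be built from $w_0$ in $k\le K/2$ communication rounds. Suppose each round adds scaled gradients of transmitted samples, evaluated at the current model. If at most $\rho n$ bits and $\rho n$ samples are sent in total, then whp the model is at distance at least $c\nu\|\Delta\|$ from $w_0+\Delta$. This holds for every error-feedback rule and budget schedule.*

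Indeed, all the transmissions together form one message for a $k$-pass decoder.

**Theorem V.8 (Smooth Activations).** *Let $\sigma$ have bounded first and second derivatives, and let Assumptions V.1–V.3 hold. For $k\le K$, whp*
$$\|\Delta-\Delta^k\|^2\le\frac{(C\nu^2)^{k+1}}{(k+1)!}.$$

**Discussion:** Each resource limit in Theorem V.7(a) is needed. With $k=K$, the decoder replays training exactly. With $q=Ln$, it reads the matrices. With $B$ a large multiple of $n$, the encoder quantizes the vectors $g_t^\ell,h_t^\ell$ to any fixed accuracy. The theorem concerns the fidelity of the update, which is the objective of the compressor in [2]. It does not bound test accuracy.

**Insight:** One pass gives a relative squared error of order $\nu$, two passes give $\nu^{3/2}$, and three give $\nu^{7/4}$. After about $\log\log(1/\nu)$ passes the error stalls at order $\nu^2$, where it stays up to $K/2$ passes. The reason is that a hidden displacement of size $\delta$ leaves a fraction of order $\delta$ of the gates undecided. This creates a hidden gradient of size $\sqrt\delta$, which feeds the next displacement. No amount of encoder computation removes the effect.

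## VI. Conclusion

We identified an optimal decoder for bounded Lipschitz computations with a Gaussian matrix. We used it to determine, up to constants, the best fidelity of few-pass compression for wide ReLU networks under Assumptions V.1–V.3.

Three questions remain open. The first is the law for a small number of classes, where labels repeat. The second is its form at pretrained weights. The third is the trade-off when the message is proportional to the width.

## Appendix

### Gaussian Preliminaries

**Conditioning** [9], [18], [19]. Suppose $G$ has been multiplied by adaptively chosen vectors, and $Q$ projects onto the orthogonal complement of their span. Then the transcript determines $G-QGQ$. Given the transcript, $QGQ$ has the law of $Q\tilde GQ$, where $\tilde G$ is an independent copy. Likewise, the unknown parts of the $W_0^\ell$ are independent Gaussian matrices projected off their left and right query spans.

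Consider a history consisting of $O(1)$ products and of randomness independent of the $W_0^\ell$. Let $v$ be a known vector of bounded norm, and let $M$ be some $W_0^\ell$ or its transpose. It follows that
$$Mv=\mu+\delta\gamma+o(1).\tag{1}$$
Here $\mu$ is known, $\gamma\sim\mathcal N(0,I_n)$ is independent of the history, and $\delta$ is the distance from $v$ to the span of the vectors already multiplied by $M$. Several simultaneous products are, up to $o(1)$, jointly Gaussian and independent across coordinates. Biases and known weight changes only alter $\mu$.

**Distance from a known subspace.** Let $X_i=\psi_i(\gamma_i)$, where each $\psi_i$ is known and is either $C$-Lipschitz or bounded by $|a_{t,i}|$. For a known subspace $E$ of bounded dimension,
$$\operatorname{dist}(X,E)^2\ge\tfrac1n\textstyle\sum_i\operatorname{Var}X_i-o(1).\tag{2}$$
To see this, add $\mathbb EX$ to $E$. The squared norm of $X-\mathbb EX$ concentrates, while its projection has mean square $O(\log n/n)$.

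Let $\Phi$ be the standard normal distribution function. Gaussian integration by parts and Cauchy–Schwarz give $\operatorname{Var}(\mu_i+\delta\gamma_i)_+\ge\delta^2\Phi(\mu_i/\delta)^2$. If $z$ has the form (1) with $\delta$ bounded away from zero, then (2) and Jensen's inequality give
$$\operatorname{dist}(z_+,E)\ge\delta\cdot\tfrac1n\#\{i:z_i>0\}-o(1).\tag{3}$$

**Pisier's inequality** [20]. Let $Z,Z'$ be independent copies of a centered Gaussian vector. For a locally Lipschitz vector-valued $F$ and $p\ge1$,
$$\mathbb E|F(Z)-\mathbb EF(Z)|^p\le(\pi/2)^p\,\mathbb E|DF(Z)Z'|^p .$$

### Proof of Lemma V.1

Condition on the public information. Call $X$ *tame* if $(\mathbb E|X|^p)^{1/p}\le C(1+p/N)^C$ for all $p\ge2$. Call it *small* if this holds with an extra factor $\sqrt{(q+p)/N}$. The scalar $\|G\|_{\rm op}$ is tame. Conditional expectations of small quantities are small. By Cauchy–Schwarz, so are their tame multiples.

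Run the program on another matrix $G'$. The identity $Gv_t-G'v_t'=G'(v_t-v_t')+(G-G')v_t$ and induction on $t$ give
$$|V-V'|+|Y-Y'|\le C(1+\|G'\|_{\rm op})^T\,|(G-G')V|.\tag{4}$$

Let $\mathcal F_j$ be the joint transcript after round $j$, and write $\mathbb E_j=\mathbb E[\,\cdot\mid\mathcal F_j]$. Let $X$ be $V$, $Y$ or $G(V-\mathbb E_jV)$. Given $\mathcal F_j$, it is a function of $G$ whose local Lipschitz constant is tame, by (4). For an $\mathcal F_j$-measurable projector $\Pi$ of rank at most $Cq$,
$$\Pi(X-\mathbb E_jX)\ \text{ is small}.\tag{5}$$
Indeed, in Pisier's inequality $DF(Z)Z'$ is conditionally Gaussian in $O(q)$ dimensions, and its covariance is at most a tame multiple of $I/N$.

Let $\Pi_j$ project onto the span of PMD's queries through round $j$. Let $\Pi_j+J_j$ project onto the span of all queries through round $j$, and put $Q_j=I-\Pi_j-J_j$. These projectors are $\mathcal F_{j-1}$-measurable, and $J_j\bar V_{j-1}=Q_j\bar V_{j-1}=0$.

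We prove by induction on $j$ that $J_jV$, $\mathbb E_jV-\bar V_j$ and $\mathbb E_jY-\bar Y_j$ are small. All three vanish for $j=0$.

*Step 1: the true vectors avoid the extra queries.* Put $D=V-\mathbb E_{j-1}V$. By (5), $(I-Q_j)D$ is small. By induction, $V-D-\bar V_{j-1}$ is small. Hence $J_jV$ and $Q_jV-D$ are small.

*Step 2: $J_jGQ_jV$ is small.* By Step 1 and (5), it suffices to treat $J_j\mathbb E_{j-1}[GD]$. This equals $J_j\mathbb E_{j-1}[HV]$, where $H=Q_{j-1}GQ_{j-1}$.

The norm of its $t$-th column is $\mathbb E_{j-1}[x^\top Hv_t]$, for an $\mathcal F_{j-1}$-measurable $x$ in the range of $J_j$ with $|x|\le1$. Write $Q_{j-1}x=\alpha y$ with $|y|=1$ and $0<\alpha\le1$; the case $Q_{j-1}x=0$ contributes nothing. Since $\Pi_{j-1}x=0$, we have $\alpha y=x-J_{j-1}x$. Therefore
$$\alpha|V^\top y|\le|J_jV|+|J_{j-1}V|\quad\text{is small}.\tag{6}$$

Now delete the direction $y$ from $H$. Put
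$$u=Hy-\tfrac12(y^\top Hy)y,\qquad G^\circ=G-yu^\top-uy^\top .$$
Given $\mathcal F_{j-1}$, the vector $u$ is centered Gaussian with covariance at most $I/N$, and is independent of $G^\circ$. So $(V^\circ)^\top u$ is small, where $V^\circ$ comes from running the program on $G^\circ$. Moreover,
$$Gv_t-G^\circ v_t^\circ=(G^\circ+yu^\top)(v_t-v_t^\circ)+y\,u^\top v_t^\circ+u\,y^\top v_t .$$
By induction on $t$, $|V-V^\circ|$ is at most a tame multiple of $|(V^\circ)^\top u|+|V^\top y|$. Finally,
$$V^\top Hx=\alpha\Big[(V^\circ)^\top u+(V-V^\circ)^\top u+\tfrac12(y^\top Hy)V^\top y\Big],$$
which is small by (6).

*Step 3: resample the extra answers.* Let $\tilde G$ be an independent copy of $G$, and define
$$G'=G+(I-\Pi_j)(\tilde G-G)(I-\Pi_j)-Q_j(\tilde G-G)Q_j .$$
By conditioning, the law of $G'$ given $\mathcal F_j$ is the law of $G$ given $\mathcal G_j$. Thus $\mathbb E_jV'=\bar V_j$ and $\mathbb E_jY'=\bar Y_j$. Also,
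$$(G'-G)V=(I-\Pi_j)(\tilde G-G)J_jV+J_j\tilde GQ_jV-J_jGQ_jV .$$
The first term is small by Step 1, and the third by Step 2. The second is conditionally Gaussian in $O(q)$ dimensions with covariance $O(1/N)$, so it is small too. By (4), $V-V'$ and $Y-Y'$ are small. Applying $\mathbb E_j$ completes the induction.

The lemma follows from (5) with $j=r$ and the smallness of $\mathbb E_rY-\bar Y_r$. ∎

### Proof of Theorem V.2

Put $p=B+q+1$. If $p>N$, the claims follow from $|Y-\bar Y_r|\le2\Lambda$.

Otherwise fix a message, and let $\Pi$ project onto $S+\operatorname{span}\bar Y_r$. Lemma V.1 and Markov's inequality give $|\Pi(Y-\bar Y_r)|^2\le C(B+q)/N$, except with probability $e^{-p}$. Take a union bound over the $2^B$ messages. The first claim follows at once. The second follows from $\operatorname{dist}(Y,S)\ge|(I-\Pi)(Y-\bar Y_r)|$. ∎

### Proof of Lemma V.3

**(a)** The labels are distinct, so $p^L=a_t$ for sample $t$ in every replay iterate. The forward vectors of sample $t$ depend only on $G$, $(\xi_s)_{s\le t}$ and $(a_s)_{s<t}$. Whp $\|W_0^\ell\|_{\rm op}\le3$. As long as $\|w_t^j-w_0\|\le1$, the forward vectors therefore have norm at most $C$, and
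$$\text{each backward vector of sample }t\text{ equals }Ma_t,\quad\|M\|_{\rm op}\le C,\tag{7}$$
where $M$ depends on the same variables as the forward vectors.

Thus $\|\Gamma_t(w_t^j)\|\le C$. By (7), a backward vector of sample $t$ has inner product $o(1)$ with every vector of an earlier sample. The $A$-blocks of different samples occupy different rows. This gives the orthogonality.

Any sum of the updates made so far then has squared norm at most $C\nu^2+o(1)$. This is below $1$ for small $\nu_0$, which closes an induction on $t$.

Conditioning on everything except $a_t$ in (7) gives two further bounds:
$$\|d\odot p_t^\ell\|^2\le C\|d\|^2+o(1),\qquad\|p_t^\ell-\operatorname{clip}_Rp_t^\ell\|\le C/R+o(1).\tag{8}$$
Here $d$ is any vector with bounded entries that does not involve $a_t$, and $\operatorname{clip}_R$ truncates entries to $[-R,R]$. The means are bounded by Gaussian second and fourth moments, and both norms concentrate as Lipschitz functions of $a_t$.

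**(b)** Reveal the samples in order. Within a sample, reveal all replay iterates together, layer by layer. By (1), $z_t^\ell=\mu+\delta\gamma+o(1)$ with $\|\mu\|,\delta\le C$. For $\ell=1$ we have $\gamma=\xi_t$ and $\delta=\lambda_t\ge\lambda$.

Suppose $\delta\ge c$ at layer $\ell$. At least half of the $|\mu_i|$ are at most $2C$, so the law of large numbers gives (b) at this layer. By (3), $h_t^\ell$ is at distance at least $c$ from the span of the layer-$\ell$ activations of earlier samples. Hence $\delta\ge c$ at layer $\ell+1$.

**(c)** Every operation of the run is Lipschitz on bounded sets, uniformly in $n$, except the gate $(z,p)\mapsto\sigma'(z)\odot p$. We show that the gate is continuous along the reduced run.

For ReLU, suppose $\|z'-z\|\le\epsilon\le1$. Let $\psi$ take values in $[0,1]$ and equal $\sigma'$ outside $[-\epsilon,\epsilon]$. Then $\psi(z_i')\ne\sigma'(z_i)$ requires $|z_i|\le2\sqrt\epsilon$ or $|z_i-z_i'|>\sqrt\epsilon$. By (b), this affects a fraction at most $C\sqrt\epsilon$ of the coordinates. By (8), whp
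$$\|(\psi(z')-\sigma'(z))\odot p\|\le CR\epsilon^{1/4}+C/R ,$$
simultaneously for all such $z'$. For smooth $\sigma$, the same bound holds with $\psi=\sigma'$ by the Lipschitz property.

There are finitely many operations. So sufficiently small perturbations of each change every result by at most $\varepsilon$ whp.

The softmax is such a perturbation. Within distance $2$ of $w_0$ we have $\|A\|_{\rm op}\le C\sqrt n$ and $|f|\le C$ whp. Hence $|\operatorname{softmax}f|\le C/\sqrt m$.

To obtain a program, replace $\sigma'$ by a steep ramp and clip $p$ at a high level. Project every vector onto a ball of radius $C$, and rescale by $n^{-1/2}$. Stopping after sample $t$ gives the stated dependence. ∎

### Proof of Lemma V.4

Use the programs of Lemma V.3(c) with accuracy $\varepsilon_n\to0$. Let $\varepsilon_n$ decrease so slowly that the approximation holds whp and the constant in Theorem V.2 is $o(n/\log n)$. Let $\bar g_t/\sqrt n$ be the output of PMD after $k\bar r$ rounds, for the program that stops at sample $t$. It is visible, has bounded norm, and has the stated dependence.

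Apply Theorem V.2 with $B=q=\lceil\log_2n\rceil$. It gives $\|\Pi_S\tilde g_t\|=o(1)$ for every visible $S$. It also gives $\max_i|\tilde g_{t,i}|=o(\sqrt n)$, because the message can name a coordinate axis.

For $s<t$, we have $\langle(\tilde g_s)_I,g_t^1\rangle=o(1)$ by (7). Also $\langle(\tilde g_s)_I,\bar g_t\rangle=o(1)$, because $(\tilde g_s)_I$ is hidden. Subtracting gives the last claim. ∎

### Proof of Lemma V.5

Put $v=(\tilde u_t)_{I_t}$, which is hidden and does not involve $\xi_t$. We test $h_t^1$ against $\zeta=\operatorname{sign}(\xi_t)\odot v$.

*Step 1: $\|\Pi_{S+P_t}\zeta\|=o(1)$.* The angle between $S$ and $P_t$ may be tiny, so separate bounds for the two spaces would not suffice.

Add $J$ independent copies of $\xi_t$ to the public information. Let $(S_j,\zeta_j)$ be the pair obtained from the $j$-th copy. The vector $v$ and the space $P_t$ are unchanged. The sum $S^*=\sum_jS_j$ is visible, so $\|\Pi_{S^*}\zeta_j\|=o(1)$. Since $\max_i|v_i|=o(\sqrt n)$, distinct $\zeta_j$ have inner product $o(1)$.

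The orthogonal complement of $S^*$ in $S^*+P_t$ has dimension at most $t$. Hence
$$\sum_{j\le J}\|\Pi_{S_j+P_t}\zeta_j\|^2\le t\|v\|^2+o(1).$$
The summands have the same law, and $J$ is arbitrary. The claim follows.

*Step 2: tails of $u_t$.* By (7), sample $s$ adds to $u_t$ a term $Ma_s$ with $\|M\|_{\rm op}\le C_0\eta$. Neither $M$ nor the earlier terms involve $a_s$.

Let $\psi$ be convex with Lipschitz derivative. By the Gaussian Poincaré inequality, the coordinate average of $\psi$ after adding this term is within $o(1)$ of its conditional mean. By convexity, that mean is at most the previous coordinate average of $x\mapsto\mathbb E\psi(x+C_0\eta Z)$, where $Z\sim\mathcal N(0,1)$. This function is again convex with Lipschitz derivative.

Iterate with $\psi(x)=(|x|-R)_+^2$. For $C_0\nu\le1$, this gives
$$\|u_t-\operatorname{clip}_Ru_t\|^2\le\mathbb E\psi(C_0\nu Z)+o(1)\le e^{-R^2/(2C_0^2\nu^2)}+o(1).$$
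Choose $R^2=4C_0^2\nu^2\log(2/\varepsilon)$. The norm on the left is then at most $\varepsilon/2+o(1)$.

*Step 3: correlation.* The law of large numbers over $\xi_t$ gives $\langle\zeta,h_t^1\rangle=\langle v,F(u_t)\rangle+o(1)$. Here $F$ acts coordinatewise by
$$F_i(x)=\mathbb E[\operatorname{sign}(Z)(\lambda_tZ+\chi_{t,i}+x)_+],\qquad F_i'(x)=\Phi(-|\chi_{t,i}+x|/\lambda_t).$$
Put $\phi=\Phi(-(R_0+R)/\lambda)$ and $H=F-\phi\operatorname{clip}_R$. For $i\in I_t$ the function $H_i$ is nondecreasing, so
$$\langle v,H(u_t)\rangle\ge\langle v,H(\bar u_t)\rangle=o(1).$$
The last equality holds because $H(\bar u_t)$ is visible and has bounded norm. Similarly, $\langle v,u_t\rangle=\|v\|^2+o(1)$. By Step 2,
$$\langle\zeta,h_t^1\rangle\ge\phi\|v\|\,(\|v\|-\varepsilon/2)-o(1).$$
Since $\|\zeta\|=\|v\|$, Step 1 gives $\operatorname{dist}(h_t^1,S+P_t)\ge\phi\varepsilon/2-o(1)$.

Finally, $\Phi(-x)\ge e^{-x^2}/3$ for $x\ge0$. Thus $\phi\ge c\,\varepsilon^\kappa$ with $\kappa=8C_0^2\nu^2/\lambda^2$. ∎

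### Proof of Lemma V.6

Sample $t$ multiplies the vectors
$$(v_0,\dots,v_{\bar r-1})=(h_t^1,\dots,h_t^{L-1},g_t^L,\dots,g_t^2)$$
by the respective matrices
$$(M_0,\dots,M_{\bar r-1})=\big(W_0^2,\dots,W_0^L,(W_0^L)^\top,\dots,(W_0^2)^\top\big).$$

Let the history $\mathcal H_j$ contain the public information, the unused blocks of $G$, and the reduced run's products before $M_jv_j$. Let it also contain the decoder's first $k\bar r+j+1$ rounds, with each product with $G$ split into its block products.

Let $E_j$ be the span of the vectors multiplied by $M_j$ in $\mathcal H_j$. Put $v_{\bar r}=(g_t^1)_I$ and $E_{\bar r}=\operatorname{span}\hat g_I$. Define $\delta_j=\operatorname{dist}(v_j,E_j)$.

The decoder chooses each round's queries from earlier answers. This has two consequences. First, $E_0=S+P_t$ for a $k$-visible $S$, so $\delta_0\ge\delta$ whp. Second, $E_{j+1}$ is determined by $\mathcal H_j$. We may therefore apply (1) given $\mathcal H_j$, with standard deviation $\delta_j$, and then apply (2) with $E=E_{j+1}$.

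*Forward layers, $j<L-2$.* By (3) and Lemma V.3(b), $\delta_{j+1}\ge c_1\delta_j-o(1)$.

*Top layer, $j=L-2$.* Here $v_{j+1}=a_t\odot\mathbf 1[z_t^L>0]$ and $z_t^L=\mu+\delta_j\gamma+o(1)$. The $o(1)$ term changes a vanishing fraction of the gates. With $\hat\mu_i=\mu_i/\delta_j$, (2) gives
$$\delta_{j+1}^2\ge\tfrac1n\textstyle\sum_ia_{t,i}^2\,\Phi(\hat\mu_i)\Phi(-\hat\mu_i)-o(1).$$

Since $z_t^L$ is independent of $a_t$, the interval estimates of Lemma V.3(b) also hold with weights $a_{t,i}^2$. Whp $\delta_j\in[c\delta,C]$. By monotonicity and a finite dyadic grid, the estimates apply at $u=\delta_j$ and $u=2\delta_j$.

Put $\pi_u(x)=\mathbb P(|x+Z|\le u)$. The law of large numbers given $\mathcal H_j$ then yields, whp,
$$\tfrac1n\textstyle\sum_ia_{t,i}^2\pi_1(\hat\mu_i)\ge c\,\delta_j,\qquad\tfrac1n\sum_ia_{t,i}^2\pi_2(\hat\mu_i)\le C\delta_j .$$
The ratio $\pi_1(x)/\pi_2(x)$ tends to zero as $|x|\to\infty$. So there is a constant $C'$ such that, for all $x$,
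$$\pi_1(x)\le\tfrac c{2C}\,\pi_2(x)+C'\,\Phi(x)\Phi(-x).$$
Summing with weights gives $\delta_{j+1}^2\ge c\,\delta_j/(2C')-o(1)$.

*Backward layers, $j>L-2$.* The vector $v_{j+1}$ is a vector of the form (1) restricted to a known set of coordinates. That set has size at least $c_1n/2$ whp, even after the final intersection with $I$. By (2), $\delta_{j+1}^2\ge c_1\delta_j^2/2-o(1)$.

Combining the three cases gives $\delta_{\bar r}^2\ge c\,\delta$ whp.

If $\hat g$ is $0$-visible, repeat the argument with no decoder products. Then $\delta_0=\operatorname{dist}(h_t^1,P_t)\ge c$ by the proof of Lemma V.3(b). ∎

### Proof of Theorem V.7

Put $\omega=\eta^2b$. Lemma V.3(a) gives $\|\Delta^K\|^2=\eta^2\sum_t\|\Gamma_t(w_t^K)\|^2+o(1)$. Each summand is at most $C$. It is at least $c$ by Lemma V.6 with $\hat g=0$. With Lemma V.3(c), this proves $c\nu\le\|\Delta\|\le C\nu$ whp.

**(a)** Choose $\nu_0\le1$ so that $\theta=(1+\kappa)/2\le3/4$. Define $\alpha_0=0$ and $\alpha_{k+1}=\theta(1+\alpha_k)$. Induction gives $\alpha_k\le3$ and $\alpha_k\le1-2^{-k}+4\kappa$.

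We claim that there is a constant $c_*\in(0,1]$ with the following property. For every $k$, every sample $t$ in a minibatch $\tau>k$, and every large $I$, the $k$-hidden part satisfies
$$\|(\tilde g_t)_I\|^2\ge c_*\big(\omega(\tau-k)\big)^{\alpha_k}\quad\text{whp}.\tag{9}$$
For $k=0$, this is Lemma V.6 with $\hat g=\bar g_t$.

Assume (9) for $k$, and let $\tau>k+1$. Assumption V.1 gives $1+x_s^\top x_t\ge\lambda^2/2$. Also $\sum_{j\le J}j^{\alpha_k}\ge J^{1+\alpha_k}/4$. By the orthogonality in Lemma V.4, whp
$$\|(\tilde u_t)_{I_t}\|^2\ge c'c_*\big(\omega(\tau-k-1)\big)^{1+\alpha_k}$$
for a constant $c'\le1$.

Apply Lemma V.5 and then Lemma V.6. On any large set, the $(k+1)$-hidden part of $g_t^1$ has squared norm at least
$$c''(c'c_*)^{3/4}\big(\omega(\tau-k-1)\big)^{\alpha_{k+1}}$$
whp. The constants $c',c''$ do not depend on $k$ or $c_*$. Taking $c_*$ so small that $c''(c'c_*)^{3/4}\ge c_*$ proves (9).

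Let $Y=\eta n^{-1/2}\sum_tg_t^1x_t^\top$ be the rescaled $U$-block of $\Delta^K$. Split $Y=\bar Y+\tilde Y$ by Lemma V.4. Orthogonality and (9) give $|\tilde Y|\ge D$ whp, where $D^2=c\,\nu_k^{2+2\alpha_k}$.

If $\hat Y$ is the output of a plain $k$-pass decoder, the columns of $\hat Y-\bar Y$ span a visible subspace. Hence $|Y-\hat Y|\ge D-o(1)$.

It remains to allow messages and large batches. Fix a program whose output $Y'$ is within $D/8$ of $Y$ whp. Its PMD is plain, so $|Y'-\bar Y'_{k\bar r}|\ge3D/4$ whp.

Apply Theorem V.2 with $B=q=\lfloor\rho n\rfloor$ and $\rho$ small. Whp $Y'$ is at distance at least $D/2$ from the line spanned by the $U$-block of $\hat\Delta$. Take $m_0$ so large that $\|\Delta-\Delta^K\|\le D/8$ whp. Then $\operatorname{dist}(\Delta,\operatorname{span}\hat\Delta)\ge D/4$ whp. The bounds on $\alpha_k$ and $\|\Delta\|$ give (a).

**(b)** Compare sample $t$ at $w=w_t^K$ and at $w'=w_t^j$. The forward vectors satisfy $\|z^\ell-z'^\ell\|\le C\|w-w'\|$.

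We first count flipped gates in one layer. By the proof of Lemma V.3(b), up to $o(1)$ the pairs $(z_i,d_i)$ with $d=z-z'$ are conditionally independent Gaussian pairs. Moreover $z_i=\mu_i+\delta\gamma_i$ with $\delta\ge c$. Write $d_i=\alpha\gamma_i+d_i'$, with $d_i'$ independent of $\gamma_i$.

A flip forces $|z_i|\le|\alpha||\gamma_i|+|d_i'|$. On the event $|\gamma_i|\in[l,l+1)$, this confines $\gamma_i$ to an interval of length $2(|\alpha|(l+1)+|d_i'|)/\delta$. The density of $\gamma_i$ there is at most $e^{-l^2/2}$. Summing over $l\ge0$ bounds the flip probability by $C(\mathbb Ed_i^2)^{1/2}$.

The $o(1)$ terms move all but $o(n)$ coordinates by $o(1)$. Averaging over $i$ therefore gives
$$\|\sigma'(z)-\sigma'(z')\|^2\le C\|z-z'\|+o(1).$$
The gates do not involve $a_t$. So (8) and the backward recursion give
$$\|\Gamma_t(w)-\Gamma_t(w')\|^2\le C\|w-w'\|+o(1).\tag{10}$$

Let $\epsilon_j(\tau)=\|w_t^K-w_t^j\|$ for $t$ in minibatch $\tau$, and let $\epsilon_j(K+1)=\|\Delta^K-\Delta^j\|$. By Lemma V.3(a) and (10),
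$$\epsilon_0(\tau)^2\le C\omega(\tau-1)+o(1),\qquad\epsilon_{j+1}(\tau)^2\le C\omega\sum_{\tau'<\tau}\epsilon_j(\tau')+o(1).$$
With $C\ge1$, induction on $j$ gives
$$\epsilon_j(\tau)\le C\big(\omega(\tau-1-j)_+\big)^{1-2^{-j-1}}+o(1).$$
Thus $\|\Delta^K-\Delta^k\|\le C\nu_k^{2-2^{-k}}+o(1)$. Lemma V.3(c) and $\|\Delta\|\ge c\nu$ prove the bound for parallel replay.

The 3SFC decoder on the local samples differs from $\Delta^1$ only by the softmax terms. These have total norm at most $C\eta Kb/\sqrt m$, which is negligible for large $m_0$.

Finally, if $k\le K/2$, then $\nu/\sqrt2\le\nu_k\le\nu$ and $\nu_k^{C\nu^2}\ge c$. So the two bounds match. ∎

### Proof of Theorem V.8

Now $\|\sigma'(z)-\sigma'(z')\|\le C\|z-z'\|$. Hence (10) holds with $\|w-w'\|^2$ on the right, and
$$\epsilon_{j+1}(\tau)^2\le C\omega\sum_{\tau'<\tau}\epsilon_j(\tau')^2+o(1).$$
Induction gives $\epsilon_j(\tau)^2\le(C\omega)^{j+1}\binom{\tau-1}{j+1}+o(1)$. Take $\tau=K+1$ and $j=k$, use $\omega K=\nu^2$, and apply Lemma V.3(c). ∎
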